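# Learning Rates for Treatment Effects with Prior Studies: A Proof by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finan and Pouzo (2026) derive almost sure learning rates for a Bayesian model averaging estimator that combines an experiment with prior sources of unknown validity. We give a short proof of their main theorem that does not study the limiting behavior of the model weights. One application of Jensen's inequality bounds the distance between the estimator and the sample mean in terms of any single source. The oracle and robustness parts of the theorem then follow together. The bound holds for every data set, and the other sources enter it only through their number.

## 1 Introduction

An experimenter often has earlier studies at hand without knowing which of them apply to her population. Finan and Pouzo (2026), henceforth FP, encode each study as a Gaussian prior, let its precision grow with the experiment, and combine the studies by Bayesian model averaging (BMA). The danger is that a precise but wrong study pulls the estimate away from the truth. Their main result, Theorem 1, rules this out and gives a learning rate whenever some source is unbiased or diffuse.

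FP reach this result through the posterior weights. They expand each weight in terms of an external-validity index (their Proposition 3.1) and deduce decay rates for the weights of biased sources (their Proposition 3.2). They then split the error into bias and sampling terms and bound it source by source. This last step uses a subsequence argument and treats the two parts of the theorem separately.

This paper replaces those steps with one inequality. The estimator $\widehat\theta$ is the posterior mean under the mixture of the $L+1$ priors. The reciprocal of the Gaussian likelihood $g$ is convex, and when we integrate it against the posterior, the likelihood cancels. Jensen's inequality therefore gives, for every source $r$,
$$
\frac1{g(\widehat\theta)}\le\frac{L+1}{\text{marginal likelihood of source } r}.
$$
So one source that fits the data tolerably well keeps $\widehat\theta$ near the sample mean, whichever sources receive the weight. All that remains is the usual rate for the sample mean.

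**Related literature.** The model and the theorem are due to FP, who build on Finan and Pouzo (2022). We know of no earlier proof of the theorem besides theirs. Adding a vague component to an informative prior is also the basis of the robust mixture priors of Schmidli et al. (2014).

The tools used here are known. Bounding the distance between a Gaussian posterior mean and the observation through the logarithm of the marginal density is a device from empirical Bayes theory; see Jiang and Zhang (2009) and Jiang (2020, Lemma 1). The closest use of it is by Chen (2023), who pairs it with a lower bound on the marginal density to control risk under a misspecified prior. Bounding a mixture below by one component is standard in prediction with expert advice (Cesa-Bianchi and Lugosi, 2006). For the sample mean we use the same classical martingale argument as FP. Our contribution is to notice that these tools give the whole theorem. We prove each of these steps below.

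**Roadmap.** Section 2 sets out the model and Section 3 states the inequality and the theorem. Section 4 gives two complements that the theorem does not depend on, and Section 5 concludes. The complete proof of the theorem consists of Appendices A, B.1 and B.2.

## 2 Setup

**The experiment.** The theorem concerns one treatment–covariate pair $(d,x)$ at a time, so we fix the pair and drop it from the notation. Let $Y_t$ be its potential outcome at instance $t$, with mean $\theta$. Let $I_t$ indicate that treatment $d$ is assigned to profile $x$ at that instance, and let $\mathcal F_t$ be the history of assignments and observed outcomes through $t$.

The policy randomizes on the basis of the past. Thus $\mathbb P(I_t=1\mid\mathcal F_{t-1})=\delta_t$, and $Y_t$ is independent of $(\mathcal F_{t-1},I_t)$. The sample size and, once it is positive, the sample mean are
$$
N_t:=\sum_{i=1}^t I_i,\qquad m_t:=\frac1{N_t}\sum_{i=1}^t I_iY_i .
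$$

**Prior sources.** Write $\phi(\cdot\,;a,b)$ for the normal density with mean $a$ and variance $b$. Source $s\in\mathcal S:=\{0,\dots,L\}$ supplies the prior $\pi^s_t:=\phi(\cdot\,;\zeta_0^s,1/\nu_t^s)$, where $\nu^s_t>0$. The set of *unbiased* sources is $\mathcal U:=\{s:\zeta_0^s=\theta\}$. A source is *diffuse* if $\sup_t\nu_t^s<\infty$.

**The estimator.** The experimenter updates with a unit-variance Gaussian likelihood, although the outcomes need not be Gaussian. The posterior mean and the model weight of source $s$ are
$$
\zeta_t^s=\frac{N_tm_t+\nu_t^s\zeta_0^s}{N_t+\nu_t^s},\qquad
\alpha_t^s\propto\int\prod_{i=1}^t\phi(Y_i;u,1)^{I_i}\,\pi_t^s(u)\,du ,
$$
where the weights sum to one. The BMA estimator is $\widehat\theta_t:=\sum_{s\in\mathcal S}\alpha_t^s\zeta_t^s$.

## 3 Theoretical Results

The assumptions on outcomes and assignments are those of FP.

**Assumption 3.1.** The $Y_t$ are IID with variance $\sigma^2<\infty$.

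**Assumption 3.2.** $\sum_{t}\delta_t=\infty$ almost surely.

### 3.1 Asymptotic Framework

For each source $s$, almost surely,
$$
\nu_t^s/N_t\to c^s\in[0,\infty)\qquad\text{and}\qquad \inf_t\nu_t^s>0. \tag{3.1}
$$
The first condition is FP's scaling. The second holds under their standing assumption that precisions diverge, and also for a diffuse source of fixed precision. For a diffuse source whose precision varies with $t$, FP leave a lower bound implicit: the proof of their Proposition 3.2(2) treats $1/\nu_t^s$ as bounded. Remark B.1 shows that the theorem is false if no lower bound is imposed.

The symbols $o_{as}$ and $O_{as}$ denote orders that hold almost surely as $t\to\infty$.

### 3.2 A Bound from a Single Source

The following inequality is deterministic and needs none of the preceding assumptions.

**Proposition 3.1.** *Whenever $N_t\ge1$, every source $r\in\mathcal S$ satisfies*
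$$
N_t(\widehat\theta_t-m_t)^2\le\min\{N_t,\nu_t^r\}\,(m_t-\zeta_0^r)^2+\log\Big(1+\frac{N_t}{\nu_t^r}\Big)+2\log(L+1). \tag{3.2}
$$

*Proof.* See Appendix B.1.

The first term on the right measures the conflict between source $r$ and the data. It is controlled if the source is correctly centered, and also if its precision is low. The other two terms grow at most logarithmically in $N_t$.

### 3.3 Learning Rates

Let $\ell:[1,\infty)\to\mathbb R_+$ be increasing, with $\int_1^\infty dz/(z\,\ell(z)^2)<\infty$. When $\mathcal U\ne\emptyset$, put
$$
\mathcal A_t:=\sum_{s\in\mathcal U}\frac1{1+c^s}\,\frac{\alpha_t^s}{\sum_{s'\in\mathcal U}\alpha_t^{s'}} .
$$

**Theorem 1 (Finan and Pouzo).** *Suppose Assumptions 3.1 and 3.2 and condition (3.1) hold.*

1. *If $\mathcal U\neq\emptyset$, then*
$$|\widehat\theta_t-\theta|=o_{as}\Big(\frac{\ell(N_t)}{\sqrt{N_t}}\,\mathcal A_t\Big).$$
2. *If $\mathcal U=\emptyset$ and some source is diffuse, then*
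$$|\widehat\theta_t-\theta|=o_{as}\Big(\frac{\ell(N_t)}{\sqrt{N_t}}\Big).$$

*Proof.* See Appendix B.2.

**Remarks.** FP state both bounds with an additional term $O_{as}(N_t^{-1})$ on the right, so the statement above implies theirs.

The factor $\mathcal A_t$ lies between $(1+\max_sc^s)^{-1}$ and $1$. A little-$o$ bound is therefore the same with or without it, and our proof uses this fact. FP interpret $\mathcal A_t$ as a proportional reduction in error relative to the sample mean. That claim goes beyond the statement of the theorem, and we prove it in Section 4.1.

## 4 Extensions

### 4.1 The Gain from Unbiased Sources

The next result compares the error of the estimator directly with that of the sample mean.

**Proposition 4.1.** *Suppose Assumptions 3.1 and 3.2 and condition (3.1) hold.*

1. *If some unbiased source $r$ has $\nu_t^r\to\infty$, then*
$$\widehat\theta_t-\theta=\big(\mathcal A_t+o_{as}(1)\big)(m_t-\theta)+o_{as}(N_t^{-1}).$$
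2. *If $\mathcal U=\emptyset$ and some source $r$ is diffuse, then $\widehat\theta_t-m_t=O_{as}(N_t^{-1})$.*

*Proof.* See Appendix B.3.

### 4.2 More General Sources

The proof of (3.2) uses only that the priors of the sources other than $r$ have total mass one. Those priors may be non-Gaussian and may change arbitrarily with $t$. The mean $\zeta_0^r$ and the number $L$ may depend on $t$ as well. The argument of Appendix B.2 still gives $\widehat\theta_t-\theta=o_{as}(\ell(N_t)/\sqrt{N_t})$, provided that one Gaussian source $r$ satisfies
$$
\nu_t^r(\zeta_0^r-\theta)^2+\log(1+N_t/\nu_t^r)+\log(L+1)=o_{as}\big(\ell(N_t)^2\big).
$$
For example, the number of sources may grow polynomially in $N_t$, the precision of the diffuse source may decay polynomially in $N_t$, and the biases of the other sources may shrink at any rate.

## 5 Concluding Remarks

The learning rate of the BMA estimator can be established without knowing which sources the posterior selects. By convexity, it is enough that one source has a marginal likelihood that is not too small. An unbiased source and a diffuse source both have this property, which is why the two parts of the theorem share one proof.

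## Appendix A: Almost Sure Rate for the Sample Mean

We use three textbook facts (Williams, 1991, Chapter 12).

- *Lévy's Borel–Cantelli lemma.* If $E_i\in\mathcal F_i$ and $\sum_i\mathbb P(E_i\mid\mathcal F_{i-1})=\infty$ a.s., then a.s. infinitely many $E_i$ occur.
- *Martingale convergence.* A martingale bounded in $L^2$ converges a.s.
- *Kronecker's lemma.* If $0<b_i\uparrow\infty$ and $\sum_i a_i/b_i$ converges, then $\sum_{i\le t}a_i=o(b_t)$.

**Lemma A.1.** *As $n\to\infty$, $\log n=o(\ell(n)^2)$. Under Assumptions 3.1 and 3.2, $N_t\to\infty$ a.s. and $m_t-\theta=o_{as}(\ell(N_t)/\sqrt{N_t})$.*

*Proof.* Since $\ell$ is increasing and the integral converges,
$$
\frac{\log n}{2\ell(n)^2}\le\int_{\sqrt n}^{n}\frac{dz}{z\,\ell(z)^2}\to0 .
$$
In particular $\ell\to\infty$, so we may replace $\ell$ by $\max\{\ell,1\}$. Lévy's lemma gives $N_t\to\infty$ a.s.

Put $\lambda(k):=\sqrt k\,\ell(k)$ for $k\ge1$, and $\lambda(0):=1$. Because $Y_i$ is independent of $(\mathcal F_{i-1},I_i)$, the sums $S_t:=\sum_{i\le t}I_i(Y_i-\theta)/\lambda(N_i)$ form a martingale, with
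$$
\mathbb E S_t^2=\sigma^2\,\mathbb E\sum_{k=1}^{N_t}\frac1{\lambda(k)^2}\le\sigma^2\sum_{k\ge1}\frac1{k\,\ell(k)^2}<\infty .
$$
Hence $S_t$ converges a.s., and Kronecker's lemma gives $N_t(m_t-\theta)=o_{as}(\lambda(N_t))$. ∎

## Appendix B: Proofs

Throughout this appendix we omit the subscript $t$.

### B.1 Proof of Proposition 3.1

As a function of $u$, the likelihood is proportional to $g(u):=e^{-N(u-m)^2/2}$. Put $w^s:=\int g\,\pi^s$ and $W:=\sum_sw^s$. Then $\alpha^s=w^s/W$ and $\zeta^s=\int u\,g(u)\pi^s(u)\,du/w^s$. So $\widehat\theta$ is the mean of the probability density $g\sum_s\pi^s/W$. Since $1/g$ is convex, Jensen's inequality gives
$$
e^{N(\widehat\theta-m)^2/2}=\frac1{g(\widehat\theta)}\le\int\frac1g\cdot\frac{g\sum_s\pi^s}{W}=\frac{L+1}{W}\le\frac{L+1}{w^r}. \tag{B.1}
$$
Convolving two normal densities gives $w^s=\sqrt{2\pi/N}\;\phi(m;\zeta_0^s,1/N+1/\nu^s)$, that is,
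$$
w^s=\Big(1+\frac N{\nu^s}\Big)^{-1/2}e^{-p^s(m-\zeta_0^s)^2/2},\qquad p^s:=\frac{N\nu^s}{N+\nu^s}\le\min\{N,\nu^s\}. \tag{B.2}
$$
Substitute (B.2) into (B.1) and take logarithms. ∎

### B.2 Proof of Theorem 1

Work on the probability-one event where (3.1) and the conclusions of Lemma A.1 hold. Let $r$ be an unbiased or diffuse source, so that $\nu^r(\theta-\zeta_0^r)^2$ is bounded. By (3.2), the bound $\inf_t\nu^r_t>0$ and Lemma A.1,
$$
N(\widehat\theta-m)^2\le 2N(m-\theta)^2+2\nu^r(\theta-\zeta_0^r)^2+O(\log N)=o\big(\ell(N)^2\big).
$$
Therefore
$$
|\widehat\theta-\theta|\le|\widehat\theta-m|+|m-\theta|=o\big(\ell(N)/\sqrt N\big).
$$
This proves part 2. It also proves part 1, because $\mathcal A\ge(1+\max_sc^s)^{-1}>0$ for every $t$. ∎

**Remark B.1.** The lower bound in (3.1) cannot simply be dropped. Take deterministic assignments, $Y_i\equiv\theta=0$, and two sources with $\nu^0=e^{-N}$, $\nu^1=N$ and $\zeta_0^1=1$. Source $0$ has bounded precision. Whatever its mean, (B.2) gives $w^0\le e^{-N/2}$ and $w^1=2^{-1/2}e^{-N/4}$. Hence $\alpha^1\to1$ and $\widehat\theta\to1/2\neq\theta$. This is an instance of Lindley's paradox.

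### B.3 Proof of Proposition 4.1

All statements below hold almost surely. By (B.2), the weights are proportional to
$$
v^s:=\sqrt N\,w^s=\sqrt{p^s}\,e^{-p^s(m-\zeta_0^s)^2/2}.
$$
Let $b\notin\mathcal U$ and $\beta:=|\zeta_0^b-\theta|>0$. Eventually $|m-\zeta_0^b|\ge\beta/2$, and the function $(1+p)\sqrt p\,e^{-p\beta^2/8}$ is bounded on $p>0$. Since $\alpha^b\le v^b/v^r$,
$$
(1+p^b)\,\alpha^b=O(1/v^r)\qquad\text{for every } b\notin\mathcal U. \tag{B.3}
$$

*Part 2.* Here $p^r$ is bounded and bounded away from zero, and $m$ converges, so $1/v^r=O(1)$. By (B.3),
$$
\widehat\theta-m=\frac1N\sum_s\alpha^sp^s(\zeta_0^s-m)=O(1/N).
$$

*Part 1.* The definition of $\widehat\theta$ gives
$$
\widehat\theta-\theta=(m-\theta)\sum_s\frac{\alpha^s}{1+\nu^s/N}+\frac1N\sum_{b\notin\mathcal U}\alpha^bp^b(\zeta_0^b-\theta).
$$
It suffices to show that $v^r\to\infty$. Then, by (B.3) and (3.1), the first sum is $\mathcal A+o(1)$ and the second is $o(1)$.

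The successive outcomes observed for the pair $(d,x)$ are IID copies of $Y_1$. To see this, note that $(\mathcal F_{i-1},I_i)$ determines both whether the $k$th observation occurs at instance $i$ and the observations made before $i$. It is independent of $Y_i$, so summing over $i$ shows that the $k$th observation has the law of $Y_1$ and is independent of its predecessors.

By the law of the iterated logarithm (Hartman and Wintner, 1941), the partial sums of centered IID variables with finite variance are a.s. $O(\sqrt{n\log\log n})$. Hence $N(m-\theta)^2=o(\log N)$. Now $p^r\to\infty$ and $p^r\le N$, while $z/\log z$ is increasing for $z\ge e$. So for large $t$,
$$
\frac{p^r(m-\theta)^2}{\log p^r}\le\frac{N(m-\theta)^2}{\log N}\to0 .
$$
It follows that $2\log v^r=\log p^r-p^r(m-\theta)^2=(1-o(1))\log p^r\to\infty$. ∎
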